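# Covert Communication with a Clocked Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uninformed jammer that places pulses at continuously distributed times lets transmitter Alice reach receiver Bob at a positive rate, undetected by warden Willie. We ask what remains possible when the jammer sends a time-limited pulse on a clock known to Willie, and Alice knows her timing offset at Willie only to within $\delta$ clock periods. We assume additive white Gaussian noise (AWGN) channels, average power constraints, a band-limited receiver at Bob, and an unlimited secret key. For fixed $\delta>0$ and any pulse whose folded spectrum has no null, the optimal throughput in $n$ periods is $\Theta(n^{(2m+1)/(2m+2)})$, where $m$ is the Strang–Fix order of the pulse in Bob's band. This holds whether the path-loss to Willie is known or only bounded. The converse allows every waveform for Alice and every symbol distribution for the jammer. If the pulse also has finite root-mean-square (rms) bandwidth, a positive rate is possible exactly when $\delta=\mathcal O(n^{-1/2})$. For fixed $\delta>0$, no finite collection of such jammers yields a positive rate.

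## I. Introduction

Covert communication conceals the fact that a message is being sent. On an AWGN channel it obeys a square-root law, which permits on the order of $\sqrt n$ bits in $n$ channel uses [1]. Sobers *et al.* [2] showed in discrete time that an uninformed jammer with random power raises this to order $n$.

Continuous time gives Willie a further tool. A pulse-shaped jammer occupies only part of the signal space, and a timing offset pushes some of Alice's signal outside that part. The direct extension of the construction in [2] can therefore fail [3], [5]. Li, Towsley and Goeckel [4] demonstrated the effect with an interference cancellation detector. They then restored a positive rate by drawing all pulse times from a continuous distribution. Related work treats environmental uncertainty in continuous time [6], and a warden whose cancellation leaves a Gaussian residual of known variance [7].

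The solution in [4] gives up the symbol clock. We ask what it costs to keep the clock if everything else is optimized. To our knowledge, the earlier negative results on timing offsets concern particular constructions, and the optimal throughput has not been determined.

The answer depends on an integer $m$ from approximation theory, the Strang–Fix order of the jammer's pulse [8]. Suppose that the pulse is time-limited, Willie knows the clock, Bob is band-limited, and Alice's offset is uncertain by $\delta$. We prove that the throughput is at most a constant times

$$
\Phi(n,\delta)=n\,(1+\delta^2n)^{-1/(2m+2)}. \tag{1}
$$

Under a mild regularity condition on the pulse, we attain (1) for fixed $\delta>0$. If the pulse also has finite rms bandwidth, we attain it uniformly in $\delta$. Some examples follow.

| Jammer's pulse | $m$ | Optimal throughput, fixed $\delta>0$ |
|---|---|---|
| Half-sine, one period | 0 | $\Theta(n^{1/2})$ |
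| Rectangle, one period | 1 | $\Theta(n^{3/4})$ |
| Triangle, two periods | 2 | $\Theta(n^{5/6})$ |
| B-spline, $L$ periods (best for this length) | $L$ | $\Theta(n^{1-1/(2L+2)})$ |

Thus a timing offset need not bring back the square-root law, but in this model it always removes the positive rate. In particular, the constructions of [4] lose their positive rate if the jammer's pulses are time-limited and their positions are rounded to any fixed public grid.

For the converse, Willie cancels the jammer and correlates the residual with the signal he originally received. This is a spectral correlation detector in the tradition of Gardner [9]. To reach the bound when $m\ge1$, the jammer must concentrate its power in a narrow band without drowning out Alice at Bob. We combine three known ideas for this purpose: lattice jamming from physical-layer secrecy [10], dither with a band-limited density from quantization theory [11], and the Poisson set of power levels from [4].

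## II. System Model and Metrics

### A. System Model

Signals are complex baseband, time is measured in clock periods, and the block is $[0,n]$. Fix a nonzero pulse $p\in L^2(\mathbb R)$ supported in $[0,L]$, with $L$ an integer. Its Fourier transform $P$ is an entire function. The jammer sends

$$
x_j(t)=\sum_{r=0}^{n-L}v_r\,p(t-r),\qquad E\|x_j\|^2\le n\sigma_j^2. \tag{2}
$$

The symbols $v_r$ may have any joint distribution. They are independent of all of Alice's variables, including her decision to transmit, and they are not given to Bob.

Alice holds a message uniform on $M$ values, and she shares with Bob an independent key of unlimited length. She may send any random waveform $x_a$ supported in $[0,n-1]$ with $E\|x_a\|^2\le n\sigma_a^2$. On $[0,n]$, Willie observes

$$
z(t)=\begin{cases}x_j(t)+N(t),&H_0\text{: Alice is silent},\\ h\,x_a(t-\tau)+x_j(t)+N(t),&H_1\text{: Alice transmits},\end{cases}
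$$

where $N$ is circular white Gaussian noise of unit spectral density. Alice and the jammer know only that

$$
0\le\tau\le\delta\le1,\qquad 0<h_-\le|h|\le h_+ .
$$

Known path-loss is the case $h_-=h_+$.

Write $\hat x(f)=n^{-1/2}\int_0^nx(t)e^{-2\pi ift}\,dt$ and $f_k=k/n$. Bob receives $y(t)=h_bx_a(t-\tau_b)+x_j(t)+N_b(t)$, where $h_b\ne0$ and $\tau_b\in[0,1]$ are known and $N_b$ is white Gaussian noise of fixed positive density. He retains the coefficients $\hat y(f_k)$ with $|f_k|\le W$, for a fixed $W>0$. Some such restriction is needed, since unlimited bandwidth permits a positive covert rate without any jammer [12].

### B. Metrics

*1) Willie:* He knows the scheme, the clock, $h$ and $\tau$. He does not know the key or the outcomes of any private random choices. A scheme is *covert* if, for every admissible $(h,\tau)$, the false alarm and missed detection probabilities of every test satisfy $P_{FA}+P_{MD}\ge1-\epsilon$. Equivalently, the total variation distance $\mathcal V_T$ between his two distributions is at most $\epsilon$.

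*2) Bob:* A scheme is *reliable* if his average error probability is at most $\zeta$.

We fix $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$, and let $M^*$ be the largest $M$ of a covert and reliable scheme. Logarithms are natural. Positive constants $c,C$ may change between lines and depend on the fixed parameters. They do not depend on $n$, and they depend on $\delta$ only when $\delta$ is said to be fixed.

### C. Order of a Pulse

Let $\operatorname{ord}_fP$ be the multiplicity of $f$ as a zero of $P$, equal to $0$ if $P(f)\ne0$. The *order* of $p$ is

$$
m=\max_{|f|\le W}\ \min_{l\in\mathbb Z\setminus\{0\}}\operatorname{ord}_{f+l}P. \tag{3}
$$

It measures how well the pulse suppresses all spectral images of the most favorable frequency.

We call $p$ *regular* if the maximum is attained at some $f_*$ with $P(f_*)\ne0$. This is automatic when $m=0$. It also holds whenever the folded spectrum $G(f)=\sum_l|P(f+l)|^2$ has no real zero, because $G(f_*)=|P(f_*)|^2$ when $m\ge1$.

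The following classical fact (see [13]) is proved in Appendix A for completeness.

**Lemma 1.** *We have $m\le L$. The $L$-fold convolution of the unit rectangle is regular and has $m=L$.*

## III. Limits of Covert Communications: Arbitrary Waveforms

### A. Hypothesis Test

A *canceller* consists of a finite set $\Omega\subset\mathbb R$ containing $0$ and entire functions $c_\omega$, independent of $n$, such that every jamming waveform satisfies

$$
\sum_{\omega\in\Omega}c_\omega(f)\,\hat x_j(f+\omega)=0\quad\text{for all }f. \tag{4}
$$

By (2), $\hat x_j$ is the product of $P$ and a function of period one. Each integer $l\neq0$ therefore gives a canceller

$$
\Omega=\{0,l\},\qquad c_0(f)=P(f+l),\qquad c_l(f)=-P(f). \tag{5}
$$

Given a canceller, choose $|\chi_k|=1$ with $\chi_kc_0(f_k)=|c_0(f_k)|$. For $|f_k|\le W$, define

$$
(Fz)_k=\hat z(f_k),\qquad (Rz)_k=\chi_k\sum_{\omega\in\Omega}c_\omega(f_k)\,\hat z(f_k+\omega).
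$$

The maps $F$ and $R$ have rank $\mathcal O(n)$ and, by Bessel's inequality, norm at most $C$. Also $Rx_j=0$. For Alice's received signal $u=hx_a(\cdot-\tau)$, direct substitution gives $\langle Ru,Fu\rangle=|h|^2Q(\tau)$, where

$$
Q(\tau)=\sum_{\omega\in\Omega}A_\omega e^{-2\pi i\omega\tau},\qquad A_0=\sum_{|f_k|\le W}|c_0(f_k)|\,|\hat x_a(f_k)|^2. \tag{6}
$$

The coefficients $A_\omega$ depend on $x_a$ but not on $\tau$.

Willie's basic statistic is $\langle Rz,Fz\rangle$. It contains a cross term between Alice and the jammer, which might offset $Q(\tau)$. He guards against this by simulating the jammer.

**Lemma 2.** *Fix $\nu$ cancellers and $\eta>0$. There is a $C$ such that, for every covert scheme and every $\tau\in[0,\delta]$,*

$$
\Pr\big(|Q(\tau)|\le C\sqrt n\text{ for all }\nu\text{ cancellers}\big)\ge1-\epsilon-3\eta .
$$

*Proof.* Put $x^{(0)}=x_j$. Willie draws $N_c=\lceil\nu/\eta\rceil$ independent waveforms $x^{(1)},\dots,x^{(N_c)}$ from the jammer's distribution. For each canceller he computes

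$$
S_0=\langle Rz,Fz\rangle-E\langle RN,FN\rangle,\qquad S_s=\langle Rz,Fx^{(s)}\rangle\quad(s\ge1).
$$

Set $u=0$ under $H_0$, and let $\Gamma_s=\langle Ru,Fx^{(s)}\rangle$. Then

$$
S_0=\langle Ru,Fu\rangle+\Gamma_0+\mathcal N_0,\qquad S_s=\Gamma_s+\mathcal N_s\quad(s\ge1),
$$

where $\mathcal N_s$ collects the terms involving noise. The terms linear in $N$ have second moment at most $Cn$ by the power constraints. The centered quadratic term has variance $\|F^*R\|_{\rm HS}^2\le Cn$. By Chebyshev's inequality there is a constant $t$ such that, under either hypothesis, all the $|\mathcal N_s|$ are at most $t\sqrt n$ with probability at least $1-\eta$.

Willie declares $H_1$ if some $|S_s|$ exceeds $t\sqrt n$. Then $P_{FA}\le\eta$, so covertness forces $P_{MD}\ge1-\epsilon-\eta$.

Given $u$, the variables $\Gamma_0,\dots,\Gamma_{N_c}$ are i.i.d. Hence $|\Gamma_0|\le\max_{s\ge1}|\Gamma_s|$ holds for all cancellers, except with probability at most $\nu/(N_c+1)\le\eta$.

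With probability at least $1-\epsilon-3\eta$, this inequality holds, the noise terms are small, and Willie misses. In that case every $|\Gamma_s|\le2t\sqrt n$, and so $|h|^2|Q(\tau)|\le4t\sqrt n$. ∎

### B. Analysis

We will turn Lemma 2 into a bound on the weighted energy $A_0$. The next lemma converts such a bound into a bound on throughput.

**Lemma 3.** *Let $m\ge0$ be an integer and $\Xi$ a finite nonempty set. Suppose $w(f)\ge c\operatorname{dist}(f,\Xi)^m$ on $[-W,W]$, read as $w\ge c$ if $m=0$. Let $n^{-1/2}\le b\le1$. If, in a reliable scheme, the event*

$$
\mathcal G=\Big\{\sum_{|f_k|\le W}w(f_k)|\hat x_a(f_k)|^2\le Cnb^{m+1}\Big\}
$$

*has probability at least a constant $\pi_0>\zeta$, then $\log M=\mathcal O(nb)$.*

*Proof.* Give Bob the jamming waveform and condition on $\mathcal G$, which is independent of the jammer and the noise. The error probability is then at most $\zeta/\pi_0<1$. Conditioning multiplies the joint density of message and key by at most $1/\pi_0$, so the entropy of the message given the key remains at least $\log M-\log(1/\pi_0)$.

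Let $e_k=E[|\hat x_a(f_k)|^2\mid\mathcal G]$. Fano's inequality and the Gaussian capacity bound give

$$
(1-\zeta/\pi_0)\log M\le\log(2/\pi_0)+\sum_k\log(1+Ce_k).
$$

If $m=0$, the sum is at most $C\sum_ke_k\le Cnb$.

If $m\ge1$, let $d_k=\operatorname{dist}(f_k,\Xi)$. At most $2|\Xi|$ indices have $d_k<1/n$. They contribute $\mathcal O(\log n)$ because $e_k\le Cn$. For the others, use $\log(1+x)\le\theta x+\log^+(1/\theta)$ with $\theta=(d_k/b)^m$. Their contribution is at most

$$
Cb^{-m}\sum_kw(f_k)e_k+2m|\Xi|\sum_{r\ge1}\log^+\frac{nb}{r}\le Cnb.
$$

The last step uses $(nb)^r/r!\le e^{nb}$. ∎

### C. Covert Limit

**Theorem 1.** *For every time-limited pulse of order $m$ and every $\delta\in[0,1]$, we have $\log M^*\le C\,\Phi(n,\delta)$.*

*Proof.* Choose $\eta>0$ with $\pi_0=1-\epsilon-4\eta>\zeta$. If $\delta^2n<1$, Markov's inequality and Lemma 3 with $w=1$, $b=1$ and exponent zero give $\log M=\mathcal O(n)$, which suffices. Assume now that $\delta^2n\ge1$.

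By (3), each $\xi\in[-W,W]$ has an $l\ne0$ and a neighborhood on which $|P(f+l)|\ge c|f-\xi|^m$. By compactness there are finite sets $\mathcal L\subset\mathbb Z\setminus\{0\}$ and $\Xi$ with

$$
w(f):=\sum_{l\in\mathcal L}|P(f+l)|\ge c\operatorname{dist}(f,\Xi)^m\quad\text{on }[-W,W].
$$

Apply Lemma 2 to the $\nu=|\mathcal L|$ cancellers (5), and average over $\tau$ uniform on $[0,\delta]$, independent of $x_a$.

Fix $x_a$ and $l$, and put $\kappa=\eta/\nu$. If $|A_0+A_le^{-2\pi il\tau}|<\kappa\delta A_0$, then the argument of $-A_le^{-2\pi il\tau}$ lies within $\arcsin(\kappa\delta)\le\pi\kappa\delta/2$ of zero. Such $\tau\in[0,1]$ form a set of measure at most $\kappa\delta/2$. Thus $|Q(\tau)|\ge\kappa\delta A_0$ for all $\nu$ cancellers, except with probability at most $\eta$.

Combining this with Lemma 2 and summing over $l$, we obtain, with probability at least $\pi_0$,

$$
\sum_{|f_k|\le W}w(f_k)|\hat x_a(f_k)|^2\le C\sqrt n/\delta=Cnb^{m+1},\qquad b=(\delta^2n)^{-1/(2m+2)}.
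$$

Lemma 3 completes the proof. ∎

Using several pulses or several clocks does not recover a positive rate. The next result covers multicarrier jammers, as well as groups of jammers with unrelated symbol rates. Known clock phases and gains are absorbed into the pulses.

**Theorem 2.** *Fix $\delta>0$, compactly supported pulses $p_1,\dots,p_S\in L^2$, and periods $T_1,\dots,T_S>0$, all known to Willie. Replace (2) by*

$$
x_j(t)=\sum_{s=1}^S\sum_rv_{s,r}\,p_s(t-rT_s),\qquad E\|x_j\|^2\le n\sigma_j^2,
$$

*where the pulses used lie in $[0,n]$ and the symbols have any joint distribution. Then $\log M^*=\mathcal O(n^{1-\gamma})$ for some $\gamma>0$.*

*Proof.* We first construct a canceller. The rates $1/T_s$ generate an additive group isomorphic to $\mathbb Z^D$ for some $D\ge1$. Let $\Omega$ be a box of side $B$ in this group. For each $s$, only $\mathcal O(B^{D-1})$ cosets of $T_s^{-1}\mathbb Z$ meet $\Omega$, since each contains a point $\omega\in\Omega$ with $\omega+1/T_s\notin\Omega$. For each $s$ and each such coset $\mathcal C$, impose

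$$
\sum_{\omega\in\mathcal C\cap\Omega}c_\omega(f)P_s(f+\omega)=0 .
$$

For large $B$, this homogeneous system has fewer equations than its $B^D$ unknowns. It has a nonzero solution over the field of meromorphic functions, and clearing denominators makes the solution entire.

The transform of the $s$th pulse train is $P_s$ times a function of period $1/T_s$, so (4) holds. After translating $\Omega$ and $f$, we may assume $c_0\not\equiv0$. Then $|c_0(f)|\ge c\operatorname{dist}(f,\Xi)^{m'}$ on $[-W,W]$ for some finite $\Xi$ and integer $m'$.

Take $\eta$ as in Theorem 1. There is a $\kappa>0$ such that every sum $Q$ of the form (6) satisfies $|Q(\tau)|\ge\kappa\max_\omega|A_\omega|$ outside a subset of $[0,\delta]$ of measure at most $\eta\delta$. Otherwise, normalizing the coefficients and passing to a limit would give a nonzero exponential sum vanishing on a set of positive measure.

Averaging Lemma 2 over $\tau$ now gives $A_0\le C\sqrt n$ with probability at least $\pi_0$. Lemma 3 yields the claim with $\gamma=1/(2m'+2)$. ∎

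## IV. Achievable Covert Communications: Order Zero

We return to the jammer (2). In this section and the next we assume:

**(A)** The pulse is regular, and either $\delta>0$ is fixed or $\int f^2|P(f)|^2df<\infty$.

The first two subsections apply to every order $m$.

### A. Construction

Let $b$ be at most a small constant, with $nb\to\infty$. Choose a set $\mathcal K$ of $d=\lfloor nb\rfloor$ consecutive integers with $|f_k|\le W$ and $|f_k-f_*|\le b$. On this set, $|P(f_k)|$ and $G(f_k)$ are bounded above and away from zero. For $k\in\mathcal K$, define the $n$-periodic carrier

$$
\phi_k(t)=\frac1{\sqrt{nG(f_k)}}\sum_{r\in\mathbb Z}e^{2\pi if_kr}p(t-r).
$$

Its Fourier coefficients are $\hat\phi_k(f_k+l)=P(f_k+l)/\sqrt{G(f_k)}$ for $l\in\mathbb Z$, and zero at all other multiples of $1/n$. The carriers are therefore orthonormal on $[0,n]$.

In the *periodic system*, Alice sends $\sum_kX_k\phi_k$ and the jammer sends $\sum_kV_k\phi_k$, with zero-mean uncorrelated coefficients. In the actual system, both keep only the pulses with $0\le r\le n-L-1$.

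Put $\mathcal E=n^{-1}\sum_kE(|X_k|^2+|V_k|^2)$. At either receiver, the two systems differ on $[0,n]$ by at most $2L$ pulses per transmitter, each with mean energy at most $C\mathcal E$. In white noise, a change $e$ in the signal costs at most $C\|e\|$ in total variation. Truncation therefore changes Willie's distance and Bob's error probability by at most $C\sqrt{\mathcal E}$. The actual mean energies are at most $Cn\mathcal E$.

It thus suffices to design a periodic system with $\mathcal V_T\le\epsilon/2$, error probability at most $\zeta/2$, and $\mathcal E$ below a suitable constant $\mathcal E_0$.

### B. Analysis

*1) Willie:* Write $\phi_k(\cdot-\tau)=\rho_k\phi_k+\lambda_k\psi_k$, where $\psi_k\perp\phi_k$ is a unit vector on the same frequencies, $\lambda_k\ge0$, and $|\rho_k|^2+\lambda_k^2=1$. The projections onto $\phi_k$ and $\psi_k$ form a sufficient statistic:

$$
Z_k=V_k+h\rho_kX_k+N_k,\qquad Z'_k=h\lambda_kX_k+N'_k. \tag{7}
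$$

The noises are i.i.d. $\mathcal{CN}(0,1)$, and $X_k=0$ under $H_0$.

**Lemma 4.** *Under (A), $\lambda_k\le C\delta b^m$ for all $k\in\mathcal K$ and $\tau\in[0,\delta]$.*

*Proof.* Comparing $\phi_k(\cdot-\tau)$ with $e^{-2\pi if_k\tau}\phi_k$ gives

$$
\lambda_k^2\le C\sum_{l\ne0}\min(1,l^2\delta^2)\,|P(f_k+l)|^2. \tag{8}
$$

The numbers $P(f+l)$ are the Fourier coefficients on $[0,1]$ of the finite sum $\sum_rp(t+r)e^{-2\pi if(t+r)}$. Hence $f\mapsto(P(f+l))_{l\ne0}$ is an entire $\ell^2$-valued function. Its derivatives of order below $m$ vanish at $f_*$, so $\sum_{l\ne0}|P(f_k+l)|^2\le Cb^{2m}$. This proves the claim for fixed $\delta$.

If $\int f^2|P|^2<\infty$, the same argument applies to $p'\in L^2$. Together with the preceding bound, it gives $\sum_{l\ne0}l^2|P(f_k+l)|^2\le Cb^{2m}$. Now use (8). ∎

*2) Bob:* Rescaling $\hat y(f_k)$ gives him

$$
Y_k=h_kX_k+V_k+\tilde N_k,\qquad h_k=h_be^{-2\pi if_k\tau_b},
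$$

with independent noises $\tilde N_k\sim\mathcal{CN}(0,\sigma_k^2)$ and $\sigma_k^2\le C$.

The key contains a random codebook. Bob scores each codeword by a sum of $d$ terms in $[-1,1]$ and selects the highest score. In both constructions below, the terms are independent once the random power levels are fixed. Suppose each term has mean at least $g>0$ for the true codeword and mean zero for any other. Take $M=\lfloor e^{dg^2/16}\rfloor$. Hoeffding's inequality at the threshold $dg/2$ then bounds the error probability by

$$
Me^{-dg^2/8}\le e^{-dg^2/16}. \tag{9}
$$

### C. Covert Limit

**Theorem 3.** *If (A) holds and $m=0$, then $\log M^*\ge c\,\Phi(n,\delta)$ for all large $n$.*

*Proof.* Take $b\le\mathcal E_0/2$ to be a small constant. As in [2], the jammer draws $\beta$ uniformly from $[0,1]$ and uses i.i.d. $V_k\sim\mathcal{CN}(0,\beta)$. Alice's codebook has i.i.d. $\mathcal{CN}(0,\alpha)$ entries, where $\alpha=c_1(1+\delta^2n)^{-1/2}$ and $c_1\le1$. Then $\mathcal E\le\mathcal E_0$. Put $s=|h|^2\alpha$.

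Given $\beta$, let $\Sigma_1$ be the covariance of the pair (7) under $H_1$, and let $\Sigma_0=\operatorname{diag}(1+\beta+s,1)$. Both dominate the identity, and $\Delta=\Sigma_1-\Sigma_0$ satisfies $\|\Delta\|_{\rm HS}^2=2s^2\lambda_k^2$. The two relative entropies between the corresponding Gaussian laws sum to

$$
\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le2s^2\lambda_k^2 .
$$

By Pinsker's inequality and Lemma 4, replacing $\Sigma_1$ by $\Sigma_0$ on all carriers costs at most $Cs\delta\sqrt n$ in total variation. The result is the $H_0$ model with $\beta$ shifted by $s$, and this shift costs at most $s$. Hence $\mathcal V_T\le Cc_1\le\epsilon/2$ for small $c_1$.

Bob gives a candidate entry $X$ the score $\operatorname{sgn}(\operatorname{Re}Y_k)\operatorname{sgn}(\operatorname{Re}h_kX)$. This has mean zero for a false codeword. For the true one, the two real parts are jointly Gaussian given $\beta$, with correlation $\varrho\ge c\sqrt\alpha$. The mean is then $(2/\pi)\arcsin\varrho\ge c\sqrt\alpha$. By (9), $\log M\ge cn\alpha$ is achieved with vanishing error. ∎

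## V. Achievable Covert Communications: Positive Order

When $m\ge1$, Alice can use constant energy per carrier in a band of width $b$. The jammer will use energy of order $1/b$ per carrier there, which makes $Z_k$ a poor reference for detecting the leakage in $Z'_k$. This strong component lies on a lattice, so Bob can remove it without knowing it. Willie can reduce modulo the lattice too, so we choose Alice's symbols to make the remainder useless to him as a reference.

### A. Construction

Identify $\mathbb C$ with $\mathbb R^2$. We need a radial Schwartz probability density $q$ such that

$$
\text{the Fourier transform of }q\text{ vanishes for }|\omega|\ge\tfrac14,\qquad|\nabla\log q|\le1. \tag{10}
$$

To obtain one, take a smooth radial function of unit $L^2$ norm supported in $|\omega|\le1/8$. Square the modulus of its inverse transform, and convolve the result with $e^{-|y|}/2\pi$. The convolution inherits the inequality $q(y+v)\le e^{|v|}q(y)$ from the exponential, which gives the gradient bound.

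Let $q_J(y)=J^{-2}q(y/J)$. For $J\ge1$, Poisson summation shows that the values of $q_J$ on $\mathbb Z^2$ sum to one and have second moment $CJ^2$.

A *layer of level $a$* is a sequence $(aI_kD_k)_{k\in\mathcal K}$, where the $I_k$ are Bernoulli$(1/2)$, the $D_k$ have density $q$, and all are independent. For small constants $\kappa\le1$ and $c_1\le\kappa^2$, set

$$
b=c_1(1+\delta^2n)^{-1/(2m+2)},\qquad J=\kappa/\sqrt b\ge1,\qquad a_0=1/\min(h_-,|h_b|).
$$

*1) Alice:* The key specifies a level $a$, uniform on $[a_0,2a_0]$, and $M$ independent layers of that level. These layers are her codewords.

*2) Jammer:* Following the idea in [4], it draws levels $a_1,\dots,a_K$ from a Poisson process of intensity $\mu=4/\epsilon^2$ on $[1,2a_0h_+]$. It generates one independent layer at each level, and we call their sum $(O_k)$. It sends

$$
V_k=\Lambda_k+O_k,
$$

where the $\Lambda_k$ are i.i.d. on $\mathbb Z^2$ with mass function $q_J$.

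We have $\mathcal E\le Cb(J^2+1)\le C\kappa^2$. Fix $\kappa$ so that $\mathcal E\le\mathcal E_0$.

### B. Analysis

The following lemma, proved in Appendix B, bounds what Willie gains from the leakage.

**Lemma 5.** *Let $J\ge1$ and $1\le a'\le2a_0h_+$. Let $\Lambda$ have mass function $q_J$, let $U$ have density $q_{a'}$, and let $N'\sim\mathcal{CN}(0,1)$, all independent. Denote by $\mathsf P_\theta$ the law of*

$$
(\Lambda+U\cos\theta,\ N'+U\sin\theta).
$$

*If $0\le\theta_k\le\pi/3$ and $\sin\theta_k\le\lambda$ for $k=1,\dots,d$, then*

$$
\mathcal V_T\Big(\bigotimes_k\mathsf P_{\theta_k},\ \mathsf P_0^{\otimes d}\Big)\le C\Big(d\lambda^4+\sqrt d\,\lambda\,(J^{-1}+\lambda)\Big). \tag{11}
$$

### C. Covert Limit

**Theorem 4.** *If (A) holds and $m\ge1$, then $\log M^*\ge c\,\Phi(n,\delta)$ for all large $n$.*

*Proof.* We first remove the leakage. Condition on Alice's level $a$ and on the indicators $I_k$ of her codeword. On a carrier with $I_k=1$, put $U_k=he^{i\arg\rho_k}aD_k$ and multiply $Z'_k$ by $e^{i\arg\rho_k}$. Since $q$ is radial, the pair (7) is then a sample of $\mathsf P_{\theta_k}$ with $a'=|h|a$ and $\sin\theta_k=\lambda_k$, plus the independent term $(O_k+N_k,0)$.

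Adding this term cannot increase total variation, and carriers with $I_k=0$ have no leakage. For small $c_1$, Lemma 4 lets us apply Lemma 5 with $\lambda=C\delta b^m$. Since $n\delta^2b^{2m+2}\le c_1^{2m+2}$ and $4m+1\ge2m+2$,

$$
\frac{d\lambda^2}{J^2}\le\frac{Cc_1^{2m+2}}{\kappa^2},\qquad d\lambda^4\le Cn\delta^4b^{4m+1}\le Cc_1^{2m+2}.
$$

Choose $c_1$ so that (11) is at most $\epsilon/4$. Up to this distance, Willie's observation under $H_1$ is

$$
Z_k=\Lambda_k+O_k+|h|aI_kD_k+N_k,\qquad Z'_k=N'_k .
$$

This is the $H_0$ model with one extra level $|h|a$ inserted into the Poisson process.

The extra level has a density $\psi\le1$ supported in $[1,2a_0h_+]$. The likelihood ratio of the augmented process to the original is $\mu^{-1}\sum_{s=1}^K\psi(a_s)$. It has mean one and variance $\mu^{-1}\int\psi^2\le1/\mu$. The insertion therefore costs at most $1/(2\sqrt\mu)=\epsilon/4$. Thus $\mathcal V_T\le\epsilon/2$ for every admissible $(h,\tau)$.

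For reliability, choose a constant $K_0$ with $\Pr(K>K_0)\le\zeta/4$, and condition on all levels, with $K\le K_0$. Bob gives a candidate entry $X$ the score

$$
\mathbf 1\{X\ne0\}\cos\big(2\pi\operatorname{Re}(Y_k-h_kX)\big).
$$

The lattice term $\Lambda_k$ does not affect this score. By (10) and radial symmetry, $Ee^{2\pi i\operatorname{Re}(vD_k)}=0$ whenever $|v|\ge1$. Since $|h_b|a\ge1$, a false codeword has mean score zero.

For the true codeword, the indicator and each jamming layer contribute a factor $1/2$. The mean score is therefore

$$
2^{-K-1}e^{-\pi^2\sigma_k^2}\ge c .
$$

By (9), $\log M\ge cd\ge c\,\Phi(n,\delta)$ is achieved with error probability at most $\zeta/4+o(1)$. ∎

Theorems 1, 3 and 4 together show that, under (A),

$$
\log M^*=\Theta\Big(n\,(1+\delta^2n)^{-1/(2m+2)}\Big).
$$

## VI. Conclusion

We have determined the order of the covert throughput when an uninformed jammer sends a regular time-limited pulse on a clock known to Willie. For fixed timing uncertainty, the possible exponents are $1/2,\,3/4,\,5/6,\dots$, and the Strang–Fix order of the pulse selects among them. For such pulses with finite rms bandwidth, synchronization to within $\mathcal O(n^{-1/2})$ of a period is necessary and sufficient for a positive rate. Bounded uncertainty in the path-loss does not change the order.

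The results are asymptotic for a fixed pulse, and the constants can be large when its spectral images are weak. We have not determined the optimal constants or the key length required, and we have not treated a jammer whose clock phase is secret.

## Appendix A: Proof of Lemma 1

The entire function $\tilde P(f)=e^{\pi iLf}P(f)$ satisfies $|\tilde P(f)|\le\|p\|_1e^{\pi L|\operatorname{Im}f|}$. The mean of $\log|\tilde P|$ on the circle of radius $r$ is thus at most $2Lr+\mathcal O(1)$.

Suppose $P$ has zeros of multiplicity at least $m'$ at all points $f+l$ with $l\ne0$. The disc of radius $t$ then contains at least $2m't-\mathcal O(1)$ zeros. By Jensen's formula, the same mean is at least $2m'r-\mathcal O(\log r)$. Hence $m'\le L$.

The $L$-fold convolution of the rectangle has $|P(f)|=|\sin(\pi f)/(\pi f)|^L$, which gives $m=L$ with $f_*=0$. ∎

For the first row of the table, the transform of $\sin\pi t$ on $[0,1]$ vanishes exactly at the half-integers other than $\pm1/2$. Every half-integer differs from at least one of $\pm1/2$ by a nonzero integer, so $m=0$.

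## Appendix B: Proof of Lemma 5

Let $\tilde{\mathsf P}_\theta$ be defined like $\mathsf P_\theta$, but with $\Lambda$ drawn from the continuous density $q_J$. Let $\varphi(z)=\pi^{-1}e^{-|z|^2}$.

*Step 1: replacing the lattice.* Let $\bar q$ be the density of $U\cos\theta$. Since $a'\cos\theta\ge1/2$, its Fourier transform is supported in $|\omega|\le1/2$. The density of $\mathsf P_\theta$ at $(y,z)$ is

$$
\sum_{x\in\mathbb Z^2}q_J(x)\,\bar q(y-x)\,\varphi\big(z-(y-x)\tan\theta\big),
$$

and that of $\tilde{\mathsf P}_\theta$ is the corresponding integral over $x\in\mathbb R^2$.

Expand $\varphi(z-v)$ to third order in $v$. By the integral form of Taylor's theorem, the remainder has $L^1(dz)$ norm at most $C|v|^4$. With the Taylor polynomial in place of $\varphi$, the summand is a Schwartz function of $x$ whose Fourier transform is supported in $|\omega|\le3/4$. By Poisson summation, its sum equals its integral exactly. Only the remainders differ, so

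$$
\mathcal V_T(\mathsf P_\theta,\tilde{\mathsf P}_\theta)\le C\sin^4\theta\;E|U|^4\le C\lambda^4,\qquad\mathsf P_0=\tilde{\mathsf P}_0. \tag{12}
$$

*Step 2: the continuous model.* Let $H$ denote the $L^2$ distance between square roots of densities. We use the standard facts that $\mathcal V_T\le H$ and that $H^2$ is jointly convex and subadditive over products.

Since $U$ is symmetric, $\tilde{\mathsf P}_\theta$ is a mixture over $u\sim q_{a'}$ of the densities

$$
g_\theta=\tfrac12(g^++g^-),\qquad g^\pm(y,z)=q_J(y\mp u\cos\theta)\,\varphi(z\mp u\sin\theta).
$$

By (10), $|\nabla\log q_J|\le1/J$. For $\sin\theta\le\lambda$ we therefore have

$$
\big|\partial_\theta\log g^\pm\mp2(z\cdot u)\cos\theta\big|\le\lambda(|u|+2|u|^2)
$$

and

$$
\frac{|g^+-g^-|}{g^++g^-}\le\frac12\Big|\log\frac{g^+}{g^-}\Big|\le\frac{|u|}J+2\lambda|z||u| .
$$

Now $\partial_\theta\log g_\theta$ is the average of $\partial_\theta\log g^\pm$ with weights $g^\pm/(g^++g^-)$. The leading terms have opposite signs, so the two bounds give

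$$
|\partial_\theta\log g_\theta|\le C(J^{-1}+\lambda)(1+|u|)^2(1+|z|)^2 .
$$

Under $g_\theta$ we have $E(1+|z|)^4\le C(1+|u|)^4$. It follows that

$$
\|\partial_\theta\sqrt{g_\theta}\|_2\le C(J^{-1}+\lambda)(1+|u|)^4 .
$$

Integrate from $0$ to $\theta_k\le\pi\lambda/2$, square, and average over $u$. All moments of $q$ are finite, so convexity gives

$$
H^2(\tilde{\mathsf P}_{\theta_k},\tilde{\mathsf P}_0)\le C\lambda^2(J^{-1}+\lambda)^2. \tag{13}
$$

Summing (12) over the $d$ coordinates gives the first term of (11). Summing (13) and taking the square root gives the second. ∎
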